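\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Ds}{D^{\mathrm{std}}}
\newcommand{\es}{\check\eta^{\mathrm{std}}}
\newcommand{\er}{\check\eta^{\mathrm{Riem}}}
\newcommand{\w}{\mathbf w}
\newcommand{\y}{\mathbf y}

\title{When Local Behaviour Controls a Standard Quantum $f$-divergence:\\ A Classification via Relative Expansion Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relative expansion coefficient compares how well two quantum channels preserve distinguishability. For operator convex $f$, it can be defined globally, from the standard $f$-divergence, or locally, from the induced Riemannian semi-norm. Iyer, Wu, Belzig and Smith found two families of $f$, one quadratic and one logarithmic, whose global and local coefficients agree for all pairs of finite-dimensional channels. We prove that, up to linear terms, there are no others.

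We also determine all operator convex $f$ for which the two coefficients agree up to a factor independent of the channels and dimensions. The criterion is an explicit growth condition. It holds for every bounded standard $f$-divergence and fails for the power divergences of order $1<\alpha<2$. Both classifications rest on the fact that such a relation between coefficients forces an integral relation between the divergence and the semi-norm. Finally, for $f(x)=x^\alpha+x^{-1}-2$ with $1<\alpha<2$, we give a pair of channels whose global coefficient is zero and whose local coefficient is positive.
\end{abstract}

\tableofcontents

\section{Introduction}

Noise makes quantum states harder to tell apart, and the size of the loss depends on how distinguishability is measured. A standard $f$-divergence $\Ds_f$ \cite{Petz86}, with $f$ operator convex, compares states that may be far apart. For nearby states it reduces to a monotone Riemannian semi-norm, labelled by a function $\kappa_f$ \cite{LR99}. Each measure gives a \emph{relative expansion coefficient} for two channels $\N,\M$: the worst-case ratio of the distinguishability left by $\N$ to that left by $\M$. The local coefficient $\er_{\kappa_f}$ is usually easier to estimate than the global coefficient $\es_f$, so one would like to know when it can be used as a substitute.

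For classical channels, the contraction coefficients of all operator convex $f$ equal the local one \cite{CRS94}. The quantum problem was raised by Lesniewski and Ruskai \cite{LR99}. Hiai and Ruskai \cite{HR15} obtained equality of the global and local contraction coefficients for $(x-1)^2$ and $(x-1)\log x$, and showed that it fails for certain bounded divergences. The relative entropy was settled later \cite{GR22,HT24,BGSW24}. Other comparisons involve constants depending on a reference state, or concern the asymptotic rate of a primitive channel \cite{GZB24,TTG26}.

The closest work to ours is that of Iyer, Wu, Belzig and Smith \cite{IWBS25}. Their Theorem~4.2 states that $\es_f(\N,\M)=\er_{\kappa_f}(\N,\M)$ for all pairs of channels whenever
\begin{equation}\label{eq:families}
f(x)=\alpha(x-1)^2+\beta\frac{(x-1)^2}{x}\qquad\text{or}\qquad f(x)=\alpha\,x\log x-\beta\log x,
\end{equation}
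with $\alpha,\beta\ge0$ not both zero. They call this \emph{generic equality}. They also introduce \emph{equivalence}, meaning equality up to a channel-independent factor, and show that it passes to functions comparable with those in \eqref{eq:families}. Three of the questions in \cite[Section~7]{IWBS25} are the following. Does generic equality occur for any other $f$? Does equivalence fail when $\kappa_f$ is bounded? Can a divergence coefficient vanish while a Riemannian coefficient of the same channels is positive? This paper answers all three, for operator convex $f$ and finite-dimensional channels.

The known proofs of generic equality write the divergence as an average of the squared semi-norm along the segment joining the two states. It was suggested in \cite{IWBS25} that such a formula is indispensable. We confirm this by constructing a classical segment with the same Fisher information as a given quantum segment. A question about all pairs of channels thereby becomes a question about pairs of states. We solve the resulting equation and obtain our first main result (Theorem~\ref{thm:equality}):
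\[
\es_f\equiv\er_\kappa\quad\iff\quad \kappa=\kappa_f\text{ and, up to a linear term, $f$ is of the form \eqref{eq:families}}.
\]
The uniqueness statement in \cite[Proposition~4.3]{IWBS25} concerns two prescribed integral formulas. Ours assumes no formula in advance.

Our second main result (Theorem~\ref{thm:equivalence}) is a necessary and sufficient condition for equivalence. For symmetric divergences it reads
\[
\es_f\cong\er_{\kappa_f}\quad\iff\quad \lim_{x\to0^+}x\kappa_f(x)>0\quad\text{or}\quad\sup_{0<x\le1}\frac{\kappa_f(x^2)}{\kappa_f(x)}<\infty .
\]
So $\kappa_f$ must grow either as fast as possible or very slowly. In particular, equivalence always holds in the bounded case, where \cite[Section~5.2]{IWBS25} expected it to fail, and it can fail in the unbounded case. The necessity statements in both theorems concern pairs of channels. We do not classify the functions for which equality or equivalence holds for unrestricted contraction coefficients alone.

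The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and defines the coefficients.
\item Section~\ref{sec:integral} shows that generic equality and equivalence amount to exact and approximate integral relations.
\item Section~\ref{sec:equality} classifies generic equality.
\item Section~\ref{sec:equivalence} classifies equivalence, using a dimension-free inequality for resolvents.
\item Section~\ref{sec:applications} treats familiar divergences and gives channels with $\es_f=0<\er_{\kappa_f}$ for a specific family of $f$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All Hilbert spaces are finite-dimensional, and channels are completely positive and trace-preserving. We write $\langle X,Y\rangle=\Tr X^*Y$, $L_A(X)=AX$ and $R_A(X)=XA$. Divergences are evaluated on states $\rho,\gamma$ of equal support, and inverses are taken on that support. For $t\in\mathbb R$ we put $\bar t=1-t$ and $\rho_t=t\rho+\bar t\gamma$. For $t\in[0,1]$ we put $t_*=\min\{t,\bar t\}$.

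The relation $A\lesssim B$ means $A\le CB$, where $C$ may depend on the distinguishability measures involved, but not on states, channels or dimensions. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

\subsection{Operator Convex Functions and $f$-divergences}
Let $\mathcal F$ be the set of operator convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ and $f''(1)>0$. Let $\mathcal K$ be the set of operator convex $\kappa:(0,\infty)\to(0,\infty)$ with $\kappa(1)=1$ and $x\kappa(x)=\kappa(1/x)$. Every $\kappa\in\mathcal K$ lies between $\kappa_{\min}(x)=2/(1+x)$ and $\kappa_{\max}(x)=(1+x)/(2x)$ \cite[Section~2.2]{HR15}. For Hermitian $X$, define
\[
\Ds_f(\rho\|\gamma)=\langle\gamma^{1/2},f(L_\rho R_\gamma^{-1})\gamma^{1/2}\rangle,\qquad
\|X\|^2_{\kappa,\omega}=\langle X,R_\omega^{-1}\kappa(L_\omega R_\omega^{-1})X\rangle .
\]
More generally, a \emph{quantum $f$-divergence} is a finite nonnegative functional $D_f$ that equals the classical divergence $\sum_jQ_jf(P_j/Q_j)$ on commuting states.

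Positive rescaling of $f$, and adding a multiple of $x-1$, do not affect the coefficients studied here. \emph{We normalise $f'(1)=0$ and $f''(1)=2$}, and conditions on an explicitly named $f$ refer to its normalisation. The integral representation of operator convex functions \cite[Proposition~2.1]{HR15}, after the substitution $a=1/(1+s)$, gives a unique probability measure $\mu$ on $[0,1]$ with
\begin{equation}\label{eq:rep}
f(x)=(x-1)^2k(x,1),\qquad k(x,y):=\int\frac{d\mu(a)}{ax+\bar ay}.
\end{equation}
The kernel $k$ is nonincreasing in each variable, homogeneous of degree $-1$, and at least $1/\max\{x,y\}$. The transpose $\tilde f(x)=xf(1/x)$ corresponds to reflecting $\mu$ by $a\mapsto\bar a$, and to exchanging $\rho$ and $\gamma$.

Write $\rho=\sum_ir_i|e_i\rangle\langle e_i|$, $\gamma=\sum_jg_j|e'_j\rangle\langle e'_j|$ and $X=\rho-\gamma$. Then $X_{ij}:=\langle e_i|X|e'_j\rangle=(r_i-g_j)\langle e_i|e_j'\rangle$, so
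\begin{equation}\label{eq:D}
\Ds_f(\rho\|\gamma)=\sum_{i,j}|X_{ij}|^2k(r_i,g_j)=\langle X,k(L_\rho,R_\gamma)X\rangle .
\end{equation}
Set $\kappa_f(x)=\frac12\big(k(x,1)+k(1,x)\big)\in\mathcal K$. For Hermitian $X$,
\begin{equation}\label{eq:metric}
\|X\|^2_{\kappa_f,\omega}=\int\langle X,(bL_\omega+\bar bR_\omega)^{-1}X\rangle\,d\mu(b).
\end{equation}
Hence $\varepsilon^{-2}\Ds_f(\gamma+\varepsilon X\|\gamma)\to\|X\|^2_{\kappa_f,\gamma}$ as $\varepsilon\to0$. Every $\kappa\in\mathcal K$ has a representation \eqref{eq:metric}, since $\kappa=\kappa_g$ for $g(x)=(x-1)^2\kappa(x)\in\mathcal F$ \cite[Proposition~2.2]{HR15}.

\subsection{Relative Expansion Coefficients}
Let $\N,\M$ have the same input space, with $\M$ not constant on states. Following \cite{BGSW24,IWBS25}, define
\[
\check\eta_{D_f}(\N,\M)=\inf_{\rho,\gamma}\frac{D_f(\N(\rho)\|\N(\gamma))}{D_f(\M(\rho)\|\M(\gamma))},\qquad
\er_\kappa(\N,\M)=\inf_{\rho,X}\frac{\|\N(X)\|^2_{\kappa,\N(\rho)}}{\|\M(X)\|^2_{\kappa,\M(\rho)}} .
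\]
Here $\rho,\gamma$ have equal support, $X$ is traceless, Hermitian and supported on the support of $\rho$, and zero denominators are excluded. We write $\es_f$ when $D_f=\Ds_f$. The unrestricted contraction coefficient is $\eta(\N)=\check\eta(\mathrm{id},\N)^{-1}$. The expansion coefficient of $\mathcal D$ on the image of $\mathcal E$ is $\check\eta(\mathcal D;\mathrm{Im}\,\mathcal E)=\check\eta(\mathcal D\circ\mathcal E,\mathcal E)$.

Two coefficients are \emph{generically equal}, $\check\eta\equiv\check\eta'$, if they agree on all pairs $(\N,\M)$. They are \emph{equivalent}, $\check\eta\cong\check\eta'$, if $\check\eta(\N,\M)\asymp\check\eta'(\N,\M)$ over all pairs.

\section{No Generic Equality without an Integral Relation}\label{sec:integral}

For $f\in\mathcal F$ with measure $\mu$, and $\kappa\in\mathcal K$, define
\[
S_{f,\kappa}(\rho\|\gamma):=\int\|\rho-\gamma\|^2_{\kappa,\rho_t}\,d\mu(t),\qquad S_f:=S_{f,\kappa_f}.
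\]
By \eqref{eq:rep}, this is a quantum $f$-divergence. The classical formula underlies \cite{CRS94}. For $f(x)=x\log x$, these are the divergences along mixture paths studied in \cite{Hayashi05,Matsumoto10}.

The next lemma attaches a classical model to $S_{f,\kappa}$. It uses a spectral measure, in the spirit of the Nussbaum--Szko\l a distributions \cite{NS09} and of Matsumoto's reverse test \cite{Matsumoto10}, which covers $\kappa_{\max}$.

\begin{lemma}[Classical Model of a Segment]\label{lem:model}
Let $\kappa\in\mathcal K$ and let $\rho,\gamma$ be states with $R^{-1}\gamma\le\rho\le R\gamma$. Choose $\delta>0$ so that $tx+\bar t>0$ for all $t\in[-\delta,1+\delta]$ and $x\in[R^{-1},R]$. There is a probability measure $\nu$ on $[R^{-1},R]$ with mean $1$ such that
\begin{equation}\label{eq:model}
\|\rho-\gamma\|^2_{\kappa,\rho_t}=\int\frac{(x-1)^2}{tx+\bar t}\,d\nu(x),\qquad t\in[-\delta,1+\delta].
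\end{equation}
In particular, $S_{f,\kappa}(\rho\|\gamma)=\int f\,d\nu$ for every $f\in\mathcal F$.
\end{lemma}

\begin{proof}
Work on the common support. The choice of $\delta$ makes each $\rho_t$ positive definite there. For $b\in[0,1]$ put
\[
A=bL_\rho+\bar bR_\rho,\qquad B=bL_\gamma+\bar bR_\gamma,\qquad T=B^{-1/2}AB^{-1/2},\qquad \xi=B^{1/2}(I).
\]
The spectrum of $T$ lies in $[R^{-1},R]$. Since $A(I)=\rho$ and $B(I)=\gamma$, we have $\langle\xi,\xi\rangle=\langle\xi,T\xi\rangle=1$ and $X:=\rho-\gamma=B^{1/2}(T-1)\xi$. Therefore
\[
\langle X,(bL_{\rho_t}+\bar bR_{\rho_t})^{-1}X\rangle=\langle X,(tA+\bar tB)^{-1}X\rangle=\langle\xi,(T-1)^2(tT+\bar t)^{-1}\xi\rangle .
\]
Take the spectral measure of $T$ in the vector $\xi$, and average over $b$ with the measure representing $\kappa$ in \eqref{eq:metric}. This gives $\nu$. Integrating \eqref{eq:model} against $d\mu(t)$ proves the last claim.
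\end{proof}

\begin{theorem}[Integral Relations are Necessary and Sufficient]\label{thm:integral}
Let $f\in\mathcal F$, $\kappa\in\mathcal K$, and let $D_f$ be any quantum $f$-divergence. Then
\[
\check\eta_{D_f}\equiv\er_\kappa\iff D_f=S_{f,\kappa},\qquad\qquad
\check\eta_{D_f}\cong\er_\kappa\iff D_f\asymp S_{f,\kappa}.
\]
\end{theorem}

\begin{proof}
Sufficiency is the averaging argument of \cite{CRS94,HR15,IWBS25}. Integrating the inequality that defines $\er_\kappa$ along a segment gives $\check\eta_{S_{f,\kappa}}\ge\er_\kappa$. The limit $\varepsilon^{-2}S_{f,\kappa}(\gamma+\varepsilon X\|\gamma)\to\|X\|^2_{\kappa,\gamma}$ gives the reverse inequality. Comparable divergences have equivalent coefficients, so both implications from right to left follow.

Conversely, suppose $\check\eta_{D_f}\ge c\,\er_\kappa$ on all pairs of channels, where $c>0$. Fix $\rho\ne\gamma$ of equal support, and take $R,\delta,\nu$ from Lemma~\ref{lem:model}. Partition $[R^{-1},R]$ into finitely many intervals $E_j$, discard those of measure zero, and define probability vectors
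\[
Q_j=\nu(E_j),\qquad P_j=\int_{E_j}x\,d\nu(x).
\]
Let $\pi_t=\diag(tP+\bar tQ)$. Since $P_j/Q_j$ lies in the closure of $E_j$, uniform continuity gives, as the mesh tends to zero,
\[
D_f(\pi_1\|\pi_0)\to S_{f,\kappa}(\rho\|\gamma),\qquad
\frac{\|\pi_1-\pi_0\|^2_{\kappa,\pi_t}}{\|\rho-\gamma\|^2_{\kappa,\rho_t}}\to1\quad\text{uniformly in }t\in[-\delta,1+\delta].
\]
Consider the channels with qubit input
\begin{equation}\label{eq:tests}
\N(\tau)=\tau_{00}\,\rho_{-\delta}+\tau_{11}\,\rho_{1+\delta},\qquad
\M(\tau)=\tau_{00}\,\pi_{-\delta}+\tau_{11}\,\pi_{1+\delta}.
\end{equation}
They send a state to $\rho_t$ and $\pi_t$ with the same $t$. They send a traceless operator to the same multiple of $\rho-\gamma$ and of $\pi_1-\pi_0$. Thus $\er_\kappa(\N,\M)$ and $\er_\kappa(\M,\N)$ both tend to $1$. The values $t=0,1$ come from full-rank inputs, so
\[
c\,\er_\kappa(\N,\M)\le\frac{D_f(\rho\|\gamma)}{D_f(\pi_1\|\pi_0)}\le\frac1{c\,\er_\kappa(\M,\N)} .
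\]
In the limit, $c\,S_{f,\kappa}\le D_f\le c^{-1}S_{f,\kappa}$. Under generic equality we may take $c=1$.
\end{proof}

\begin{corollary}[The Semi-norm is Determined]\label{cor:kappa}
Let $f\in\mathcal F$ and $\kappa,\kappa'\in\mathcal K$. If $\es_f\equiv\er_\kappa$, then $\kappa=\kappa_f$. If $\es_f\cong\er_\kappa$, then $\kappa\asymp\kappa_f$. Moreover, $\er_\kappa\cong\er_{\kappa'}$ if and only if $\kappa\asymp\kappa'$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:integral} to $\Ds_f$ or to $S_{f,\kappa'}$. Evaluate at $\gamma=\diag(x,1)/(1+x)$ and $\rho=\gamma+\varepsilon\sigma_1$, where $\sigma_1$ is the first Pauli matrix. Let $\varepsilon\to0$ and use $\|\sigma_1\|^2_{\kappa,\gamma}=2(1+x)\kappa(x)$. That $\kappa\asymp\kappa'$ implies equivalence follows from the definitions.
\end{proof}

\section{Equality between Divergence and Riemannian Coefficients}\label{sec:equality}

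We must now decide when $\Ds_f=S_f$. Commuting states impose no condition, but non-commuting qubit states turn out to be enough.

\subsection{Qubit Formulae}
Let $\rho,\gamma$ be positive definite qubit states with nonzero Bloch vectors $\w_1,\w_0$ at an angle $\phi$. Their eigenvalues are $r_\pm=(1\pm|\w_1|)/2$ and $g_\pm=(1\pm|\w_0|)/2$. Equation \eqref{eq:D} becomes
\begin{equation}\label{eq:qubitD}
\Ds_f(\rho\|\gamma)=\sum_{i,j=\pm}\frac{1+ij\cos\phi}{2}\,(r_i-g_j)^2\,k(r_i,g_j).
\end{equation}
Put $\y=\w_1-\w_0$ and $p=|\y|^2/4$. The Bloch vector of $\rho_t$ is $\w_t=\w_0+t\y$, and
\begin{equation}\label{eq:wt}
|\w_t|^2=t|\w_1|^2+\bar t\,|\w_0|^2-4t\bar t\,p .
\end{equation}
Let $y_\parallel,y_\perp$ be the lengths of the components of $\y$ parallel and orthogonal to $\w_t$. In the eigenbasis of $\rho_t$, the operator $\rho-\gamma$ has diagonal entries $\pm y_\parallel/2$ and off-diagonal entries of modulus $y_\perp/2$. So \eqref{eq:metric} gives, as in \cite[Appendix~B]{HR15},
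\begin{equation}\label{eq:qubitM}
\|\rho-\gamma\|^2_{\kappa_f,\rho_t}=\frac{y_\parallel^2}{1-|\w_t|^2}+y_\perp^2\,G(|\w_t|^2),
\end{equation}
where
\begin{equation}\label{eq:G}
G(r^2)=\tfrac14\Big[k\big(\tfrac{1+r}2,\tfrac{1-r}2\big)+k\big(\tfrac{1-r}2,\tfrac{1+r}2\big)\Big]=\int\frac{d\mu(a)}{1-(2a-1)^2r^2}.
\end{equation}

\subsection{All Cases of Generic Equality}
When the two spectra are fixed, \eqref{eq:qubitD} is an affine function of $p$. Requiring the same of $S_f$ leads to a recurrence for the moments of $\mu$.

\begin{theorem}[Classification of Generic Equality]\label{thm:equality}
Let $f\in\mathcal F$ and $\kappa\in\mathcal K$. Then $\es_f\equiv\er_\kappa$ if and only if $\kappa=\kappa_f$ and, up to a multiple of $x-1$,
\[
f(x)=\alpha(x-1)^2+\beta\frac{(x-1)^2}{x}\qquad\text{or}\qquad f(x)=\alpha\,x\log x-\beta\log x
\]
for some $\alpha,\beta\ge0$, not both zero.
\end{theorem}

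\begin{proof}
Sufficiency is \cite[Theorem~4.2]{IWBS25}. For necessity, Corollary~\ref{cor:kappa} and Theorem~\ref{thm:integral} give $\kappa=\kappa_f$ and $\Ds_f=S_f$.

\medskip\noindent\emph{Step 1: the moment equations.}
Put $v=2t-1$, $m_j=\int v^j\,d\mu(t)$, and
\[
z=\tfrac12(|\w_1|^2+|\w_0|^2),\qquad q=\tfrac12(|\w_1|^2-|\w_0|^2).
\]
By \eqref{eq:wt} and its derivative in $t$,
\[
\zeta:=|\w_t|^2=z+vq-(1-v^2)p,\qquad \y\cdot\w_t=q+2vp .
\]
Since $G(\zeta)=\sum_{n\ge0}m_{2n}\zeta^n$, equation \eqref{eq:qubitM} yields
\[
S_f(\rho\|\gamma)=4p+\sum_{n\ge1}H_n,\qquad
H_n=\int\Big[4m_{2n}\,p\,\zeta^n+(1-m_{2n})(q+2vp)^2\zeta^{n-1}\Big]d\mu(t).
\]
Each $H_n$ is a homogeneous polynomial of degree $n+1$ in $(z,q,p)$. The series converges locally uniformly on the complex domain $|z|+|q|+|p|<1$.

We have $\w_0\cdot\w_1=z-2p$, so $(z,q,p)$ are linear coordinates on Gram matrices. Short, linearly independent Bloch vectors therefore fill a nonempty real open subset of this domain. On that subset $\partial_p^2\Ds_f=0$, by \eqref{eq:qubitD}. Analyticity and homogeneity now give $\partial_p^2H_n=0$ for every $n$.

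With $\zeta_0=z+vq$, the coefficient of $p^2$ in $H_n$ is the $\mu$-integral of
\[
-4nm_{2n}(1-v^2)\zeta_0^{n-1}+(1-m_{2n})\Big[4v^2\zeta_0^{n-1}-4(n-1)v(1-v^2)q\,\zeta_0^{n-2}+\tbinom{n-1}2(1-v^2)^2q^2\zeta_0^{n-3}\Big].
\]
Here and below, terms with a zero combinatorial factor are omitted. Extract the coefficient of $q^jz^{n-1-j}$ and divide by $\binom{n-1}j$. For $0\le j<n$ we obtain
\begin{equation}\label{eq:moments}
4nm_{2n}(m_j-m_{j+2})=(1-m_{2n})\Big[4m_{j+2}-4j(m_j-m_{j+2})+\tbinom j2(m_{j-2}-2m_j+m_{j+2})\Big].
\end{equation}

\medskip\noindent\emph{Step 2: even moments.}
If $m_2=1$, then $\mu$ is supported on $\{0,1\}$, and \eqref{eq:rep} gives the first family. Otherwise $m_{2n}<1$ for all $n\ge1$. Set $\theta=m_2/(1-m_2)\ge0$. The case $j=0$ of \eqref{eq:moments} says that $nm_{2n}/(1-m_{2n})=\theta$, so $m_{2n}=\theta/(\theta+n)$ for $n\ge1$. Thus \eqref{eq:moments} reduces to
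\begin{equation}\label{eq:recurrence}
4(\theta+j)(m_j-m_{j+2})=4m_{j+2}+\tbinom j2(m_{j-2}-2m_j+m_{j+2}),\qquad j\ge0 .
\end{equation}
Take $j=2$ and multiply by $(\theta+1)(\theta+2)$. This gives $4\theta(\theta+2)=4\theta(\theta+1)+2$. Hence $\theta=\frac12$ and $m_{2n}=1/(2n+1)$.

\medskip\noindent\emph{Step 3: odd moments.}
The linear recurrence \eqref{eq:recurrence} determines all odd moments from $m_1$. For $\theta=\frac12$, the sequence $1/(j+2)$ solves it at odd $j$, because both sides equal $(8j+4)/((j+2)(j+4))$. So $m_j=3m_1/(j+2)$ for odd $j$.

All moments of $v$ now agree with those of the measure $\frac12(1+3m_1v)\,dv$ on $[-1,1]$. By polynomial approximation, the measures agree. Thus $\mu$ has a nonnegative affine density, and is a convex combination of $2\bar t\,dt$ and $2t\,dt$. By \eqref{eq:rep}, these correspond to $2(x\log x-x+1)$ and $2(x-1-\log x)$. This is the second family.
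\end{proof}

Only positive definite qubit states were used. By \eqref{eq:tests}, every failure of generic equality is therefore witnessed by two channels with a binary classical input and full-rank outputs, one having a qubit output and the other a classical output.

\section{Equivalence}\label{sec:equivalence}

\subsection{The Growth Criterion}
The behaviour of $f$ at infinity and at zero is recorded by the following functions of $s\ge1$:
\[
\ell_0(s):=k(1,1/s)=\frac{sf(s)}{(s-1)^2},\qquad \ell_1(s):=k(1/s,1)=\frac{s\tilde f(s)}{(s-1)^2},\qquad \ell:=\max\{\ell_0,\ell_1\}.
\]
They are continuous, nondecreasing, and equal to $1$ at $s=1$. The ratio $\ell_i(s)/s$ is nonincreasing, with limit $\mu(\{i\})$. Also $\ell(s)\asymp\kappa_f(1/s)$, and
\begin{equation}\label{eq:kl}
k(x,y)=\ell_0(x/y)/x,\qquad k(y,x)=\ell_1(x/y)/x\qquad(x\ge y).
\end{equation}

\begin{theorem}[Classification of Equivalence]\label{thm:equivalence}
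Let $f\in\mathcal F$ be normalised and let $\kappa\in\mathcal K$. Then $\es_f\cong\er_\kappa$ if and only if $\kappa\asymp\kappa_f$ and one of the following holds.
\begin{enumerate}
\item[\textup{(A)}] $f(x)\asymp\alpha(x-1)^2+\beta(x-1)^2/x$ on $(0,\infty)$, for some $\alpha,\beta\ge0$, not both zero.
\item[\textup{(B)}] There is $C\ge1$ such that $\ell_i(su)\le C\big(\ell_i(s)+\ell(u)\big)$ for all $s,u\ge1$ and $i=0,1$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:integral} and Corollary~\ref{cor:kappa}, it suffices to show that $\Ds_f\asymp S_f$ exactly when (A) or (B) holds. Both directions use the following consequence of slow growth.

\begin{lemma}\label{lem:growth}
Suppose $\ell(s^2)\lesssim\ell(s)$. Then, for $s\ge1$ and $0<r\le\frac12$,
\begin{equation}\label{eq:growth}
\ell(s)\lesssim s^{1/4},\qquad \mu\{a:a_*\le r\}\lesssim r^{3/4},\qquad \int a_*^{-1/4}\,d\mu(a)<\infty .
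\end{equation}
Condition \textup{(B)} implies this hypothesis, and also
\begin{equation}\label{eq:index}
\lambda(su)\lesssim u^{1/4}\lambda(s)\qquad\text{for }\lambda\in\{\ell_0,\ell_1,\ell\}\text{ and }s,u\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Iteration gives $\ell(2^{2^n})\le C^n\ell(2)$ for some $C$. So $\ell$ grows at most like a power of $\log s$, which proves the first bound. From \eqref{eq:rep}, $\ell_0(1/r)\ge\mu([0,r])/(2r)$, and similarly at the other endpoint. This proves the second bound. The third follows by summing over dyadic values of $r$. Under (B), take $u=s$ to get the hypothesis. Then insert $\ell(u)\lesssim u^{1/4}$ and $\ell_i(s)\ge1$ into (B) to get \eqref{eq:index}.
\end{proof}

\subsection{Necessity from Nearly Pure Qubit States}

\begin{prop}\label{prop:necessity}
If $\Ds_f\asymp S_f$ on positive definite qubit states, then \textup{(A)} or \textup{(B)} holds.
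\end{prop}

\begin{proof}
Let $u\ge16$, $s_0,s_1\ge1$ and $p=1/u$. Choose qubit states with
\[
\det\gamma=p/s_0,\qquad\det\rho=p/s_1,\qquad|\y|^2=4p .
\]
Such states exist. Indeed, both Bloch lengths lie in $[\sqrt{1-4p},1]$, so they differ by at most $4p\le\sqrt p$. The equation $4p=(|\w_1|-|\w_0|)^2+4|\w_0||\w_1|\sin^2(\phi/2)$ then has a solution with $\frac34p\le\sin^2(\phi/2)\le\frac43p$.

The smaller eigenvalue of each state lies between its determinant and twice its determinant. So the two terms of \eqref{eq:qubitD} with $i\ne j$ are comparable to $p\,\ell_0(us_0)$ and $p\,\ell_1(us_1)$. The $(+,+)$ term is $O(p^2)$. By \eqref{eq:kl}, the $(-,-)$ term is at most $2p\max\{\ell_0(us_0),\ell_1(us_1)\}$. Hence
\begin{equation}\label{eq:Dpure}
\Ds_f(\rho\|\gamma)\asymp p\,\big(\ell_0(us_0)+\ell_1(us_1)\big).
\end{equation}

By \eqref{eq:wt}, $1-|\w_t|^2=4p/h(t)$, where
\[
h(t)=\big(t\bar t+\bar t/s_0+t/s_1\big)^{-1}.
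\]
It follows that $|\w_t|^2\ge1-5p\ge\frac{11}{16}$ and, by differentiation, that $|\y\cdot\w_t|\le4p$. So $y_\parallel^2\le24p^2$ and $\frac52p\le y_\perp^2\le4p$. Equation \eqref{eq:G} gives $G(|\w_t|^2)\asymp\ell(uh(t))$. Moreover,
\[
h(t)\asymp\frac1{t+\bar t/s_0}+\frac1{\bar t+t/s_1},\qquad\text{so}\qquad\int h\,d\mu\asymp\ell_0(s_0)+\ell_1(s_1),
\]
as one sees by treating $t\le\frac12$ and $t\ge\frac12$ separately. Put $J=\int\ell(uh(t))\,d\mu(t)$. Then \eqref{eq:qubitM} yields $pJ\lesssim S_f\lesssim p\,(J+\ell_0(s_0)+\ell_1(s_1))$. Together with \eqref{eq:Dpure}, the hypothesis implies
\begin{equation}\label{eq:test}
J\ \lesssim\ \ell_0(us_0)+\ell_1(us_1)\ \lesssim\ J+\ell_0(s_0)+\ell_1(s_1).
\end{equation}

\medskip\noindent\emph{Case 1} ($\mu$ has an atom at an endpoint).
By transposition, assume $\mu(\{0\})>0$. Then $\ell_0(x)\asymp\ell(x)\asymp x$, so $J\gtrsim u\,\ell_1(s_1)$. Take $s_0=1$ and $s_1=s$ in the first inequality of \eqref{eq:test}, divide by $u$, and let $u\to\infty$. We get $\ell_1(s)\lesssim1+\mu(\{1\})s$. The reverse bound always holds. By \eqref{eq:kl}, $k(x,1)\asymp1+\mu(\{1\})/x$ on $(0,\infty)$, which is (A).

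\medskip\noindent\emph{Case 2} ($\mu(\{0,1\})=0$).
Take $s_0=s_1=s$. Then $h(t)\le\min\{s,1/(t\bar t)\}$, and \eqref{eq:test} gives $\ell(us)\le C_0(J+\ell(s))$ for a constant $C_0$. Choose $\varepsilon\in(0,1)$ with $\mu\{t:t\bar t<\varepsilon\}\le1/(2C_0)$. Then
\[
J\le\frac{\ell(us)}{2C_0}+\ell(u/\varepsilon)\le\frac{\ell(us)}{2C_0}+\frac{\ell(u)}\varepsilon .
\]
Absorbing the first term gives $\ell(us)\lesssim\ell(u)+\ell(s)$. This extends to all $u\ge1$, because $\ell_i(16x)\le16\,\ell_i(x)$. In particular, \eqref{eq:growth} applies. For arbitrary $s_0,s_1$ we now have
\[
J\le\int\ell\big(u/(t\bar t)\big)\,d\mu(t)\lesssim\ell(u)+\int(t\bar t)^{-1/4}\,d\mu(t)\lesssim\ell(u).
\]
Insert this into the second inequality of \eqref{eq:test}, first with $s_1=1$ and then with $s_0=1$. This proves (B) for $u\ge16$, and hence for all $u\ge1$.
\end{proof}

\subsection{A Dimension-free Resolvent Inequality}
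To prove sufficiency, we must show that higher dimensions produce no further obstruction. Fix positive definite states $\rho,\gamma$, and put $X=\rho-\gamma$ and $\omega=\rho+\gamma$. For $A,B>0$ define
\[
\Gamma(A,B):=\langle X,(L_A+R_B)^{-1}X\rangle .
\]
This is nonincreasing in $A$ and in $B$, and homogeneous of degree $-1$. It is symmetric because $X$ is Hermitian. By Cauchy--Schwarz, every operator $Z$ satisfies
\begin{equation}\label{eq:CS}
|\Tr XZ|^2\le\Gamma(A,B)\,\big(\Tr AZZ^*+\Tr BZ^*Z\big).
\end{equation}
For $Z=(L_A+R_B)^{-1}X$, both $\Tr XZ$ and the last bracket equal $\Gamma(A,B)$. We call this $Z$ \emph{optimal}. Set
\[
U(s)=\Gamma(\rho,s\gamma),\qquad V(s)=\Gamma(\rho+s\gamma,\rho+s\gamma),\qquad W(u)=\Gamma(\omega,u\omega).
\]
The quantity $U$ is a building block of the divergence. Up to scaling, $V$ and $W$ are squared semi-norms at points of the segment.

\begin{lemma}[Splitting a Resolvent]\label{lem:split}
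For all $s,u\ge1$:
\begin{enumerate}
\item[\textup{(i)}] $\Gamma(\rho,u\omega)\le36\,W(u)$ and $\Gamma(\gamma,u\omega)\le36\,W(u)$;
\item[\textup{(ii)}] $U(su)\le123\,\big(V(s)+W(u)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $V=V(s)$ and $W=W(u)$. Suppose a projection $\Pi$ satisfies $\Tr\rho\Pi\ge2s\Tr\gamma\Pi$. By \eqref{eq:CS},
\[
\tfrac14(\Tr\rho\Pi)^2\le(\Tr X\Pi)^2\le2V\Tr(\rho+s\gamma)\Pi\le3V\Tr\rho\Pi ,
\]
so $\Tr\rho\Pi\le12V$. Exchanging the states and taking $s=1$, we see that $\Tr\gamma\Pi\ge2\Tr\rho\Pi$ implies $\Tr\gamma\Pi\le12W(1)\le12uW$.

Let $Z=\sum_iz_i|\varphi_i\rangle\langle\psi_i|$ be a singular value decomposition, and write $A[\psi]=\langle\psi|A|\psi\rangle$. Define
\[
\mathcal I=\{i:\rho[\psi_i]>2s\,\gamma[\psi_i]\},\qquad \mathcal J=\{i:\gamma[\varphi_i]>2\rho[\varphi_i]\}.
\]
Both families of singular vectors are orthonormal, so the projection estimates give
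\begin{equation}\label{eq:bad}
\sum_{i\in\mathcal I}\rho[\psi_i]\le12V,\qquad\sum_{i\in\mathcal J}\gamma[\varphi_i]\le12uW .
\end{equation}
The $i$th term of $\Tr XZ$ has modulus at most $a_i+b_i$, where
\[
a_i=z_i\sqrt{\rho[\varphi_i]\rho[\psi_i]},\qquad b_i=z_i\sqrt{\gamma[\varphi_i]\gamma[\psi_i]},\qquad a_i+b_i\le z_i\sqrt{\omega[\varphi_i]\omega[\psi_i]} .
\]

\medskip\noindent(i) Let $Z$ be optimal for $\Gamma=\Gamma(\rho,u\omega)$, so that $\Gamma=\sum_iz_i^2(\rho[\varphi_i]+u\,\omega[\psi_i])$. By \eqref{eq:bad}, $\sum_{\mathcal J}\omega[\varphi_i]\le18uW$. By Cauchy--Schwarz, the indices in $\mathcal J$ contribute at most $\sqrt{18uW\cdot\Gamma/u}$ to $\Tr XZ$. Outside $\mathcal J$ we have $\omega[\varphi_i]\le3\rho[\varphi_i]$. Applying \eqref{eq:CS} with $(A,B)=(\omega,u\omega)$ to that part of $Z$ bounds its contribution by $\sqrt{3W\Gamma}$. Hence $\Gamma\le(\sqrt{18}+\sqrt3)^2W\le36W$. Exchanging the states gives the other bound.

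\medskip\noindent(ii) Let $Z$ be optimal for $U=U(su)$, so that $U=\sum_iz_i^2(\rho[\varphi_i]+su\,\gamma[\psi_i])$. Outside $\mathcal I\cup\mathcal J$ we have $\omega[\varphi_i]\le3\rho[\varphi_i]$ and $\omega[\psi_i]\le3s\,\gamma[\psi_i]$. As in (i), these indices contribute at most $\sqrt{3WU}$.

On $\mathcal I\setminus\mathcal J$ we have $b_i\le a_i$, and on $\mathcal J\setminus\mathcal I$ we have $a_i\le\sqrt s\,b_i$. Using Cauchy--Schwarz and \eqref{eq:bad},
\[
\sum_{\mathcal I\cup\mathcal J}(a_i+b_i)\le2\sum_{\mathcal I}a_i+2\sqrt s\sum_{\mathcal J}b_i\le2\sqrt{12VU}+2\sqrt s\,\sqrt{12uW\cdot\frac U{su}} .
\]
Adding the contributions gives $\sqrt U\le\sqrt3\,(4\sqrt V+5\sqrt W)$, and so $U\le123(V+W)$.
\end{proof}

\subsection{Sufficiency in All Dimensions}

\begin{prop}\label{prop:sufficiency}
If \textup{(A)} or \textup{(B)} holds, then $\Ds_f\asymp S_f$.
\end{prop}

\begin{proof}
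Case (A) is the inheritance principle of \cite[Theorem~5.2]{IWBS25}. In our notation, let $g\asymp f$ be a normalised member of the first family in \eqref{eq:families}. Then $\kappa_f\asymp\kappa_g$, and Lemma~\ref{lem:model} gives
\[
\Ds_f\asymp\Ds_g=S_{g,\kappa_g}\asymp S_{f,\kappa_g}\asymp S_f .
\]
From now on assume (B), and restrict the states to their common support. By Lemma~\ref{lem:growth}, $\mu$ has no atom at $0$ or $1$.

\medskip\noindent\emph{Step 1: $S_f\lesssim\Ds_f$.}
For $0<a_*\le r\le\frac12$, define $E(a,r)=\Gamma(a\rho,r\gamma)$ if $a\le\frac12$, and $E(a,r)=\Gamma(r\rho,\bar a\gamma)$ otherwise. We claim that
\begin{equation}\label{eq:E}
\int_{a_*\le r}E(a,r)\,d\mu(a)\lesssim r^{-1/4}\,\Ds_f(\rho\|\gamma).
\end{equation}
By \eqref{eq:D} and transposition, it suffices to prove the scalar bound
\[
\int_{(0,r]}\frac{d\mu(a)}{ax+ry}\lesssim r^{-1/4}k(x,y).
\]
If $x\ge y$, the left side is at most $k(x,ry)=\ell_0(x/(ry))/x$, and \eqref{eq:index} applies. If $x<y$, it is at most $\mu((0,r])/(ry)\lesssim r^{-1/4}/y\le r^{-1/4}k(x,y)$, by \eqref{eq:growth}. This proves \eqref{eq:E}.

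By \eqref{eq:metric}, $S_f=\iint\Gamma(b\rho_t,\bar b\rho_t)\,d\mu(b)\,d\mu(t)$. Put $\tau=\gamma$ if $t\le\frac12$, and $\tau=\rho$ otherwise. Then $\rho_t\ge\tau/2$ and $\rho_t\ge t_*\omega$, so
\[
\Gamma(b\rho_t,\bar b\rho_t)\le\Gamma(b_*\rho_t,\tfrac12\rho_t)\le2\,\Gamma(b_*\tau,t_*\omega).
\]
If $t_*\le b_*$, monotonicity and symmetry give $\Gamma(b_*\tau,t_*\omega)\le E(t,b_*)$. If $b_*\le t_*$, Lemma~\ref{lem:split}(i) gives
\[
\Gamma(b_*\tau,t_*\omega)\le36\,\Gamma(b_*\omega,t_*\omega)\le36\,E(b,t_*).
\]
In each region, integrate first over the variable nearer to an endpoint. By \eqref{eq:E} and \eqref{eq:growth},
\[
S_f\lesssim\Ds_f\int a_*^{-1/4}\,d\mu(a)\lesssim\Ds_f .
\]

\medskip\noindent\emph{Step 2: $\Ds_f\lesssim S_f$.}
Condition (B) is invariant under transposition. So it suffices to bound the part
\[
D^+=\sum_{r_i\ge g_j}\frac{|X_{ij}|^2}{r_i}\,\ell_0(r_i/g_j)
\]
of the sum \eqref{eq:D}. Let $n$ range over the integers $n\ge0$ for which $\ell_0$ takes the value $2^n$. For each such $n$, choose $s_n,u_n\ge1$ with $\ell_0(s_n)=\ell(u_n)=2^n$, taking $s_0=u_0=1$. By (B), $\ell_0(s_nu_n)\le2C\,2^n$. We claim that
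\[
\ell_0(x)\le4C\sum_n2^n\,\mathbf 1\{x\ge s_nu_n\}\qquad(x\ge1).
\]
If $\ell_0(x)\le4C$, the term $n=0$ suffices. Otherwise choose $n$ with $2C\,2^n<\ell_0(x)\le4C\,2^n$. This $n$ is in our range, and $x>s_nu_n$ by monotonicity. The claim follows.

Since $\sum_{r_i\ge sg_j}|X_{ij}|^2/r_i\le2U(s)$, Lemma~\ref{lem:split}(ii) now gives
\begin{equation}\label{eq:Dplus}
D^+\le8C\sum_n2^nU(s_nu_n)\lesssim\sum_n2^nV(s_n)+\sum_n2^nW(u_n).
\end{equation}
To bound these sums, we show that for all $x>0$,
\begin{equation}\label{eq:discrete}
\sum_n\frac{2^n}{x+s_n}\lesssim k(x,1),\qquad\sum_n\frac{2^n}{x+u_n}\lesssim\kappa_f(x).
\end{equation}
Let $x\ge1$. The terms of the first sum with $s_n\le x$ add up to at most $2\ell_0(x)/x$. If $s_n>x$, then $2^n\ge\ell_0(x)$, and \eqref{eq:index} gives $x/s_n\lesssim(\ell_0(x)/2^n)^4$. These terms are therefore bounded by a geometric series with sum $\lesssim\ell_0(x)/x=k(x,1)$. For $x<1$, the sum is at most twice its value at $1$, while $k(x,1)\ge1$. The second bound is proved in the same way, using $\ell(x)/x\asymp\kappa_f(x)$ for $x\ge1$ and $\kappa_f(x)\ge1$ for $x<1$.

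Let $\nu$ be the measure of Lemma~\ref{lem:model} for $\kappa_{\min}$. By homogeneity and \eqref{eq:model},
\[
V(s)=\tfrac12\|X\|^2_{\kappa_{\min},\,\rho+s\gamma}=\frac12\int\frac{(x-1)^2}{x+s}\,d\nu(x).
\]
So \eqref{eq:discrete} gives $\sum_n2^nV(s_n)\lesssim\int f\,d\nu=S_{f,\kappa_{\min}}\le S_f$.

Finally, $W(u)=\langle X,R_\omega^{-1}(L_\omega R_\omega^{-1}+u)^{-1}X\rangle$, so \eqref{eq:discrete} gives $\sum_n2^nW(u_n)\lesssim\|X\|^2_{\kappa_f,\omega}$. This is at most $S_f$, by \eqref{eq:metric} and $\rho_t\le\omega$. With \eqref{eq:Dplus}, the proof is complete.
\end{proof}

Propositions~\ref{prop:necessity} and~\ref{prop:sufficiency} prove Theorem~\ref{thm:equivalence}.

\section{Applications}\label{sec:applications}

\subsection{Bounded, Symmetric and Power Divergences}

\begin{corollary}\label{cor:examples}
Let $f\in\mathcal F$ be normalised.
\begin{enumerate}
\item[\textup{(i)}] If $\kappa_f$ is bounded, then $\es_f\cong\er_{\kappa_f}\cong\er_{\kappa_{\min}}$, but $\es_f\not\equiv\er_{\kappa_f}$.
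\item[\textup{(ii)}] If $f=\tilde f$, then $\es_f\cong\er_{\kappa_f}$ if and only if $\lim_{x\to0^+}x\kappa_f(x)>0$ or $\kappa_f(x^2)\lesssim\kappa_f(x)$ on $(0,1]$.
\item[\textup{(iii)}] Let $f(x)=\frac{2(x^\alpha-1-\alpha(x-1))}{\alpha(\alpha-1)}$ with $\alpha\in[-1,2]$, defined by continuity at $\alpha=0,1$. Then $\es_f$ and $\er_{\kappa_f}$ are generically equal for $\alpha\in\{-1,0,1,2\}$, equivalent but not generically equal for $\alpha\in(0,1)$, and inequivalent for $\alpha\in(-1,0)\cup(1,2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The statements about equality follow from Theorem~\ref{thm:equality}. In (i), $\ell$ is bounded, so (B) holds and $\kappa_f\asymp\kappa_{\min}$. In (ii), $\ell_0(s)=\ell_1(s)=\kappa_f(1/s)$. Thus (A) means $\ell(s)\asymp s$, and (B) means $\ell(s^2)\lesssim\ell(s)$. In (iii), $\ell$ is bounded for $\alpha\in(0,1)$. For $\alpha\in(1,2)$ we have $\ell(s)\asymp s^{\alpha-1}$, and for $\alpha\in(-1,0)$ we have $\ell(s)\asymp s^{-\alpha}$. Such growth violates both (A) and (B).
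\end{proof}

Condition (B) also yields many unbounded examples. For $\beta>0$, let $\mu$ have density proportional to $\big(\log\frac1{a\bar a}\big)^{\beta-1}$. Splitting the integral for $\ell_0(s)$ at $a=1/s$ shows that $\ell_0(s)=\ell_1(s)\asymp(1+\log s)^\beta$, so equivalence holds. By Corollary~\ref{cor:kappa}, different values of $\beta$ give inequivalent coefficients. For $\beta\ne1$, these examples cannot be inherited from \eqref{eq:families}.

In the non-symmetric case, $\kappa_f$ alone does not decide the question. The function $(x-1)^2+x\log x$ satisfies (A), whereas $(x-1)^2-\log x$ satisfies neither condition, although both induce the same semi-norm.

\subsection{Contraction and Expansion Coefficients}
One always has $\es_f\le\er_{\kappa_f}$, by letting the two states approach each other \cite{LR99,IWBS25}. So under (A) or (B), Theorem~\ref{thm:equivalence} gives a constant $C_f$ such that every channel, in every dimension, satisfies
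\[
\eta^{\mathrm{Riem}}_{\kappa_f}(\N)\le\eta_f^{\mathrm{std}}(\N)\le C_f\,\eta^{\mathrm{Riem}}_{\kappa_f}(\N).
\]
For expansion coefficients on a restricted domain, the necessity statements carry over as well.

\begin{corollary}
Theorems~\ref{thm:equality} and~\ref{thm:equivalence} remain true if equality and equivalence are required only for the coefficients $\check\eta(\mathcal D;\mathrm{Im}\,\mathcal E)$, over all composable channels $\mathcal D,\mathcal E$ with $\mathcal E$ not constant.
\end{corollary}

\begin{proof}
Given $\N,\M$, put $\mathcal E=\frac12\N\oplus\frac12\M$. Let $\mathcal D$ keep the first block and replace the second by its trace. Standard divergences and squared semi-norms are homogeneous and additive over blocks. So for both,
\[
\check\eta(\mathcal D;\mathrm{Im}\,\mathcal E)=\frac{\check\eta(\N,\M)}{1+\check\eta(\N,\M)} .
\]
This transfers any failure of equality. If $\Ds_f\not\asymp S_{f,\kappa}$, the channels \eqref{eq:tests}, taken in a suitable order, give a sequence of pairs with $\es_f\to0$ and $\er_\kappa\to1$. The corresponding expansion coefficients tend to $0$ and $\frac12$.
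\end{proof}

\subsection{A Local Reverse Inequality without a Global One}
Inequivalence concerns a sequence of channel pairs. We finish with a single pair for which even positivity fails to transfer. For a qutrit state $\tau$ in the basis $|0\rangle,|1\rangle,|2\rangle$, write $x=\tau_{11}$, $y=\tau_{22}$ and $z=\tau_{12}$. Define
\[
\N(\tau)=\frac12\begin{pmatrix}1-y&z\\z^*&y\end{pmatrix}\oplus\frac12\begin{pmatrix}x&z\\z^*&1-x\end{pmatrix},\qquad
\M(\tau)=\frac12\begin{pmatrix}x&z/2\\z^*/2&y\end{pmatrix}\oplus\Big(1-\frac{x+y}2\Big).
\]
Both maps are channels. The first lets level $0$ decay to level $1$ or $2$, according to a fair coin whose value is recorded. The second erases level $0$, and either erases or partially dephases the other two levels.

\begin{theorem}[Zero Global and Positive Local Coefficient]\label{thm:zero}
Let $f(x)=x^\alpha+x^{-1}-2$ with $1<\alpha<2$. For the channels above,
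\[
\es_f(\N,\M)=0<\er_{\kappa_f}(\N,\M).
\]
\end{theorem}

\begin{proof}
The term $x^{-1}$ gives $\mu$ an atom at $1$, so $\kappa_f\asymp\kappa_{\max}$. Recall that $\|Y\|^2_{\kappa_{\max},\tau}=\Tr Y^2\tau^{-1}$. Let $\tau>0$, and let $Y$ be traceless and Hermitian, with corresponding entries $x',y',z'$. Put
\[
F=\frac{x'^2+|z'|^2}x+\frac{y'^2+|z'|^2}y .
\]
Since $|z|^2\le xy$, we have $\N(\tau)\le\diag(1,y,x,1)$ and $\M(\tau)\ge\frac14\diag(x,y,1)$. Hence
\[
\|\N(Y)\|^2_{\kappa_{\max},\N(\tau)}\ge F/4,\qquad\|\M(Y)\|^2_{\kappa_{\max},\M(\tau)}\le F+(x'+y')^2\le2F .
\]
The resulting inequality between the semi-norms extends to singular $\tau$, with $Y$ supported on its support, by taking the limit of $(1-\varepsilon)\tau+\varepsilon I/3$. So $\er_{\kappa_{\max}}(\N,\M)\ge\frac18$, and $\er_{\kappa_f}(\N,\M)>0$.

Before normalisation, $\Ds_f(\rho\|\gamma)=\Tr\rho^\alpha\gamma^{1-\alpha}+\Tr\rho^{-1}\gamma^2-2$. For small $r,\varepsilon>0$, take the full-rank inputs
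\[
\rho=(1-r-r^3)\oplus\begin{pmatrix}r&r^2/2\\r^2/2&r^3\end{pmatrix},\qquad\gamma=\diag\big(\tfrac12-\varepsilon,\tfrac12,\varepsilon\big).
\]
Both $\N(\gamma)$ and $\M(\gamma)$ are diagonal, with second entry $\varepsilon/2$ and all other entries bounded away from zero. Letting $\varepsilon\to0$ with $r$ fixed gives
\[
\es_f(\N,\M)\le\frac{(\N(\rho)^\alpha)_{22}}{(\M(\rho)^\alpha)_{22}},
\]
where the subscript denotes the second diagonal entry.

Consider $A=\left(\begin{smallmatrix}a&c\\c&d\end{smallmatrix}\right)>0$ with $c>0$ and $d\le a/2$. Its larger eigenvalue $\lambda\in[a,a+d]$ has eigenvector $(\lambda-d,c)$, and its smaller eigenvalue is at most $d$. Therefore
\[
c^2a^{\alpha-2}\lesssim(A^\alpha)_{22}\lesssim c^2a^{\alpha-2}+d^\alpha .
\]
Applying this to the first blocks of $\N(\rho)$ and $\M(\rho)$ yields
\[
\es_f(\N,\M)\lesssim\frac{r^4+r^{3\alpha}}{r^{2+\alpha}}=r^{2-\alpha}+r^{2\alpha-2}.
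\]
The right side tends to zero as $r\to0$.
\end{proof}

\section{Conclusion and Open Problems}
For operator convex $f$, the global and local relative expansion coefficients agree on all pairs of finite-dimensional channels only for the two families of \cite{IWBS25}. They agree up to a constant exactly under condition (A) or (B). In both classifications, every obstruction already appears in the integral relation for qubit states.

Three questions remain. First, which $f$ give equality or equivalence when only unrestricted contraction coefficients are compared? Our conditions are sufficient, but our proofs of necessity choose both channels. Second, for which $f$ does $\er_{\kappa_f}(\N,\M)>0$ imply $\es_f(\N,\M)>0$ for every fixed pair? This holds under (A) or (B) and fails for the functions of Theorem~\ref{thm:zero}, but we have not decided it for the pure powers of order $1<\alpha<2$. Third, what are the optimal equivalence constants, for example for the Hellinger divergence?

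\begin{thebibliography}{99}

\bibitem{Petz86} D.~Petz. \emph{``Quasi-entropies for finite quantum systems''}. Reports on Mathematical Physics \textbf{23}: 57--65 (1986).

\bibitem{LR99} A.~Lesniewski and M.~B.~Ruskai. \emph{``Monotone Riemannian metrics and relative entropy on noncommutative probability spaces''}. Journal of Mathematical Physics \textbf{40}: 5702--5724 (1999).

\bibitem{CRS94} M.-D.~Choi, M.~B.~Ruskai, and E.~Seneta. \emph{``Equivalence of certain entropy contraction coefficients''}. Linear Algebra and its Applications \textbf{208}: 29--36 (1994).

\bibitem{HR15} F.~Hiai and M.~B.~Ruskai. \emph{``Contraction coefficients for noisy quantum channels''}. Journal of Mathematical Physics \textbf{57}: 015211 (2016).

\bibitem{GR22} L.~Gao and C.~Rouz\'e. \emph{``Complete entropic inequalities for quantum Markov chains''}. Archive for Rational Mechanics and Analysis \textbf{245}: 183--238 (2022).

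\bibitem{HT24} C.~Hirche and M.~Tomamichel. \emph{``Quantum R\'enyi and $f$-divergences from integral representations''}. Communications in Mathematical Physics \textbf{405}: 208 (2024).

\bibitem{BGSW24} P.~Belzig, L.~Gao, G.~Smith, and P.~Wu. \emph{``Reverse-type data processing inequality''}. arXiv:2411.19890 (2024).

\bibitem{GZB24} I.~George, A.~Zheng, and A.~Bansal. \emph{``Divergence inequalities with applications in ergodic theory''}. arXiv:2411.17241 (2024).

\bibitem{TTG26} M.~S.~Tan, M.~Tomamichel, and I.~George. \emph{``Tight contraction rates for primitive channels under quantum $f$-divergences''}. arXiv:2605.06452 (2026).

\bibitem{IWBS25} S.~Iyer, P.~Wu, P.~Belzig, and G.~Smith. \emph{``Quantum $f$-divergences and their local behaviour: an analysis via relative expansion coefficients''}. arXiv:2510.06183 (2025).

\bibitem{Hayashi05} M.~Hayashi. \emph{``Characterization of several kinds of quantum analogues of relative entropy''}. arXiv:quant-ph/0510181 (2005).

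\bibitem{Matsumoto10} K.~Matsumoto. \emph{``Reverse test and characterization of quantum relative entropy''}. arXiv:1010.1030 (2010).

\bibitem{NS09} M.~Nussbaum and A.~Szko\l a. \emph{``The Chernoff lower bound for symmetric quantum hypothesis testing''}. The Annals of Statistics \textbf{37}: 1040--1057 (2009).

\end{thebibliography}
\end{document}
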